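\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=teal,citecolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\RE}{RE}
\DeclareMathOperator{\FE}{FE}
\DeclareMathOperator{\ATE}{ATE}
\DeclareMathOperator{\ADD}{ADD}
\DeclareMathOperator{\GAP}{GAP}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\G}{\mathcal{G}}

\title{Sharp Completeness Guarantees for Concept Attributions\\ from Interaction Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Concept attributions are \emph{complete} when, together with a baseline, they add up to the prediction they explain.
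For a nonlinear head acting on $k$ concepts, K\r{u}r et al.\ bound the discrepancy of insertion and occlusion at a representation $v$ by $M\|v\|^2$, where $M$ is a Lipschitz constant of the head's gradient.
We show that the gradient need not be Lipschitz, or even exist.
It suffices to bound the \emph{interaction curvature} $K\leq M$, the distance of the Hessian from the block-diagonal matrices, which ignores nonlinearity within individual concepts.
The factor $M$ then improves to $\min\{(1-1/k)M,\,K(\frac12\log k+3)\}$, and both coefficients $1-1/k$ and $\frac12$ are optimal.
More precisely, for every $v$, $K$, and $M$, the worst-case discrepancy is a truncated entropy of the concept magnitudes plus an explicitly bounded remainder, and our upper and lower bounds differ by a factor of at most seven.
When only $M$ is known, we compute the worst case exactly.
The upper bounds extend to all rules that average marginal contributions over a random coalition of concepts.
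\end{abstract}

\section{Introduction}

A concept-based explanation divides a neural network's prediction among a list of concepts, such as object parts or textures~\citep{fel2023}.
Reading the resulting scores as shares of the prediction is justified only if they add up to it, a property known as \emph{attribution completeness}~\citep{sundararajan2017,vielhaben2023}.
Two basic rules, inserting one concept and occluding one concept, can lose this property when the model is nonlinear.
We determine how large the loss can be.

We work in the framework of \citet{kur2026}.
A model $f=g\circ h$ is paired with a \emph{concept autoencoder} $A=(E,D)$ on its latent space.
An input $x$ receives the concept representation $C(x)=E(h(x))$, and an attribution $\varphi$ is computed from the \emph{decoded head} $\gamma=g\circ D$.
If $g$ is $L_g$-Lipschitz and $\nabla\gamma$ is $M$-Lipschitz, their theorems bound the attribution error by
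\begin{equation}
\label{eq:old}
    \ATE(A,\varphi)\leq\FE(A)+\ADD(A,\varphi)\leq L_g\RE(A)+M\sqrt{\E\|C(x)\|^4}.
\end{equation}
Here $\FE$, $\ADD$, and $\RE$ are the fidelity, additivity, and reconstruction errors.
They observe that the constant in the first term is optimal.
The second term is their Theorem~3, to our knowledge the best guarantee available for nonaffine heads, and it accounts for the largest slack in their experiments.

This term charges for all curvature of $\gamma$, although curvature within a single concept is harmless: insertion and occlusion are exact for any head $\sum_i\gamma_i(v_i)$, however rough its summands are.
We therefore assume only that the Hessian of $\gamma$ is everywhere within distance $K$ of some block-diagonal matrix.
That matrix may be unbounded and may depend on all concepts.
The assumption holds with $K=M$ whenever the gradient is $M$-Lipschitz, but it also allows $K\ll M$ and $M=\infty$.

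Consider a representation $v$ with concept magnitudes $r_i=\|v_i\|$ and total magnitude $R=\|v\|$.
Our results involve a \emph{spread} $\lambda(v)\leq(1-1/k)R^2$ and a \emph{truncated entropy} $T_{K,M}(v)$, defined by
\begin{equation}
\label{eq:defs}
    \sum_{i=1}^k\frac{r_i^2}{\lambda(v)+r_i^2}=1,
    \qquad
    T_{K,M}(v)=\sum_{i=1}^k r_i^2\min\Bigl\{M,\,K\log\frac{R}{r_i}\Bigr\}.
\end{equation}
Let $\GAP_{K,M}(v)$ be the supremum of the additivity error of insertion, or equivalently of occlusion, at $v$ over all heads with constants $K$ and $M$.
Our main result is that, for all $v$ and all $K\leq M\leq\infty$,
\begin{equation}
\label{eq:main}
    \max\{K\lambda,\;T_{K,M}-2K\lambda\}
    \;\leq\;\GAP_{K,M}\;\leq\;
    \min\{M\lambda,\;T_{K,M}+4K\lambda\}.
\end{equation}
The two sides coincide when $K=M$ and are always within a factor of seven.
For $k\geq2$ concepts of equal magnitude, the worst case is $R^2\bigl(\min\{M,\frac K2\log k\}+O(K)\bigr)$.

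\paragraph{Contributions}
We strengthen the guarantee \eqref{eq:old} in three ways.
\begin{enumerate}
    \item \textbf{The exact guarantee under bounded curvature.}
    For heads with an $M$-Lipschitz gradient, the worst case at $v$ is exactly $M\lambda(v)$.
    This is below $M\|v\|^2$ for every $v\neq0$ and $M>0$, by an unbounded factor when one concept dominates.
    \item \textbf{Guarantees from interactions alone.}
    We bound the additivity error of every coalition rule through $K$, with no differentiability assumption.
    The dependence on the number of concepts is at most logarithmic.
    \item \textbf{Matching lower bounds.}
    Explicit heads give the left side of \eqref{eq:main}.
    For insertion and $M=\infty$, a single head attains the entropy term under every input distribution.
\end{enumerate}

\section{Framework}

The first two paragraphs recall the setting of \citet{kur2026}.
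The other two specify the rules and heads we study.
Norms are Euclidean on vectors and spectral on matrices, and logarithms are natural.

\paragraph{Concept Autoencoder}
Let $f=g\circ h\colon\mathcal{X}\to\R$ have latent space $\mathcal{Z}\subseteq\R^d$.
A concept autoencoder consists of $E\colon\mathcal{Z}\to\mathcal{V}$ and $D\colon\mathcal{V}\to\mathcal{Z}$, where $\mathcal{V}=\prod_{i=1}^k\mathcal{V}_i$ and $0\in\mathcal{V}_i\subseteq\R^{m_i}$.
We put $C=E\circ h$, $\gamma=g\circ D$, and $f_A=\gamma\circ C$.
On $\W=\prod_i\R^{m_i}$, the map $P_i$ sets all blocks except the $i$-th to zero, and $v_S=\sum_{i\in S}P_iv$ for $S\subseteq[k]$.

\paragraph{Errors}
An attribution $\varphi\colon\mathcal{X}\to\R^k$ predicts $f_\varphi=\gamma(0)+\sum_i\varphi_i$.
For an input distribution $p$, the errors $\RE$, $\FE$, $\ATE$, and $\ADD$ are the $L^2(p)$ norms of $h-D\circ C$, $f-f_A$, $f-f_\varphi$, and $f_A-f_\varphi$, respectively.
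All maps are assumed measurable.

\paragraph{Coalition Rule}
A distribution $\omega$ on subsets of $[k]$ defines the \emph{coalition rule}
\begin{equation}
    \varphi_i(x)=\E_{S\sim\omega}\bigl[\gamma(v_{S\cup\{i\}})-\gamma(v_{S\setminus\{i\}})\bigr],
    \qquad v=C(x).
\end{equation}
\emph{Insertion} is the case $S=\emptyset$, and \emph{occlusion} is the case $S=[k]$.
The uniform distribution gives the Banzhaf value.

\paragraph{Interaction Curvature}
A continuous $\gamma\colon\W\to\R$ has \emph{interaction curvature at most $K$} if there is a measurable field $B$ of symmetric matrices on $\W$ with $\|B(z)\|\leq K$ for all $z$ and
\begin{equation}
\label{eq:interaction}
    \partial_\mu\partial_\nu\gamma=B_{\mu\nu}
    \qquad\text{whenever coordinates $\mu$ and $\nu$ belong to different concepts.}
\end{equation}
Derivatives are taken in the sense of distributions.
For smooth $\gamma$, the condition says that $\nabla^2\gamma-B$ is block-diagonal.
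For $0\leq K\leq M\leq\infty$ with $K$ finite, $\G(K,M)$ is the class of heads with interaction curvature at most $K$ and an $M$-Lipschitz gradient.
If $M=\infty$, the second requirement is dropped.

\section{Overview of Decoded Heads}

If $\nabla\gamma$ is $M$-Lipschitz, its almost everywhere defined derivative is an admissible field $B$.
Hence $\G(M,M)$ contains all such heads.
In the following examples, $K$ is small or zero although $M$ can be infinite.

\paragraph{Example: Concept Embedding Models}
The model of \citet{zarlenga2022} mixes the two embeddings of each concept with a weight computed from those same embeddings.
With an affine label predictor, its head has the form $\sum_i\gamma_i(v_i)$.
It is nonaffine, but $K=0$.
More generally, adding a continuous function of this form to a head does not affect \eqref{eq:interaction}.

\paragraph{Example: Additive Decoders}
Let $D(v)=\sum_iD_i(v_i)$ be an additive decoder~\citep{lachapelle2023} that is $L_D$-Lipschitz on $\W$, and let $g$ have an $M_g$-Lipschitz gradient on $\R^d$.
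If these maps are smooth and $J_D$ is the Jacobian of $D$, the chain rule gives \eqref{eq:interaction} with $B=J_D^\top(\nabla^2g\circ D)J_D$.
Thus we may take $K=M_gL_D^2$, whatever the curvature of the $D_i$.
The nonsmooth case follows by mollifying $g$ and each $D_i$ and taking a weak-$*$ limit of the bounded fields $B$.
In particular, each $D_i$ may be a ReLU network.

\section{Completeness Guarantees}
\label{sec:guarantees}

We first treat bounded curvature, then bounded interaction curvature, and finally show that the resulting guarantees are tight.

\paragraph{Common Assumptions and Notation}
Except in Theorem~\ref{thm:curvature}(b), the decoded head extends to a continuous function on $\W$, also denoted by $\gamma$.
For $v\in\W$, write
\[
    r_i=\|P_iv\|,\qquad R=\|v\|,\qquad r_*=\max_i r_i,\qquad s=\sqrt{R^2-r_*^2}.
\]
Concept $i$ is \emph{active} if $r_i>0$.
Inactive concepts contribute zero to the sums in \eqref{eq:defs}.
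If at least two concepts are active, $\lambda(v)$ is the unique positive solution of the first equation in \eqref{eq:defs}; otherwise $\lambda(v)=0$.
Lemma~\ref{lem:spread} in the appendix shows that
\begin{equation}
\label{eq:spread}
    \max\{r_*s,\,s^2\}\leq\lambda(v)\leq\min\{r_*s+s^2,\,(1-1/k)R^2\},
\end{equation}
and $\lambda(v)=(1-1/k)R^2$ when all $r_i$ are equal.
If $M=\infty$, entries of a minimum that are multiples of $M$ are omitted.

\subsection{Bounded Curvature}

\citet{kur2026} require smoothness only near certain segments.
We give an exact result for heads that are smooth on $\W$, and a version under their local assumption.

\begin{theorem}[Spread determines additivity error]
\label{thm:curvature}
Let $v=C(x)$ and $M<\infty$, and let $\varphi$ be insertion or occlusion.
\begin{enumerate}
    \item[(a)] If $\nabla\gamma$ is $M$-Lipschitz on $\W$, then $|f_A(x)-f_\varphi(x)|\leq M\lambda(v)$.
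    For each $v$, some quadratic head with an $M$-Lipschitz gradient attains equality.
    \item[(b)] Suppose that $\|\nabla\gamma(z)-\nabla\gamma(z')\|\leq M\|z-z'\|$ for all $z,z'$ in an open set containing the segments $[0,v]$, $[0,P_iv]$, and $[v,v-P_iv]$ for all $i$. Then
    \[
        |f_A(x)-f_\varphi(x)|\leq M\min\bigl\{(1-1/k)R^2,\;2\lambda(v)\bigr\}.
    \]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:curvature}.

Part (b) improves Theorem~3 of \citet{kur2026} for these two rules with no change of hypotheses.
Part (a), applied to equal magnitudes, shows that $1-1/k$ is the best constant.
By \eqref{eq:spread}, $\lambda(v)$ has order $Rs$, so the gain over $MR^2$ has order $R/s$.

For their third rule, gradient-times-input, the Taylor estimate in their proof already gives $MR^2/2$.
The head $\frac M2\|z\|^2$ attains this value and has $K=0$.
No guarantee in terms of interactions is therefore possible for that rule.

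\subsection{Bounded Interaction Curvature}

\begin{theorem}[Interactions control additivity error]
\label{thm:interaction}
Let $\gamma\in\G(K,M)$, let $\varphi$ be any coalition rule, and let $v=C(x)$. Then
\begin{equation}
\label{eq:upper}
    |f_A(x)-f_\varphi(x)|\leq\Psi_{K,M}(v):=\min\bigl\{M\lambda(v),\;T_{K,M}(v)+4K\lambda(v)\bigr\}.
\end{equation}
Moreover, $|f_A(x)-f_\varphi(x)|\leq K\bigl(\tfrac12\log k+3\bigr)R^2$.
\end{theorem}

The proof is in Appendices~\ref{app:entropy} and~\ref{app:interaction}.

The name of $T_{K,M}$ comes from the identity $T_{K,\infty}(v)=\frac12KR^2H$, where $H$ is the Shannon entropy of the probability vector $(r_i^2/R^2)_i$.
The bound therefore depends on the effective number of concepts in the input, which can be far smaller than the dictionary.

A Taylor expansion for each concept separately evaluates each row of the Hessian at different points, so it can use only the norms of individual rows and loses a factor of order $\sqrt k$.
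We instead perform insertion from a \emph{random baseline} that moves from $0$ to $v$.
Along this path, the derivative of the expected total attribution is the expectation of a bilinear form in the off-diagonal Hessian at a single random point.
The spectral bound on $B$ applies to that form, and integration along the path produces the entropy.

\subsection{Attribution Completeness}

Taking $L^2(p)$ norms in Theorem~\ref{thm:interaction} bounds $\ADD$.
The triangle inequality and the estimate $\FE(A)\leq L_g\RE(A)$ of \citet[Theorem~1]{kur2026} then carry the bound over to the original model.

\begin{corollary}[Attribution completeness]
\label{cor:ate}
If $g$ is $L_g$-Lipschitz and $\gamma\in\G(K,M)$, every coalition rule satisfies
\begin{align}
    \ATE(A,\varphi)&\leq L_g\RE(A)+\sqrt{\E\bigl[\Psi_{K,M}(C(x))^2\bigr]},\\
    \ATE(A,\varphi)&\leq L_g\RE(A)+\min\Bigl\{\bigl(1-\tfrac1k\bigr)M,\;K\bigl(\tfrac12\log k+3\bigr)\Bigr\}\sqrt{\E\|C(x)\|^4}.
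\end{align}
\end{corollary}

Inactive concepts can be discarded separately for each input.
If a sparse encoder activates at most $n$ concepts at a time, $k$ may thus be replaced by $n$.

\paragraph{Kinks Across Concepts}
A ReLU unit that mixes several concepts generally makes both $K$ and $M$ infinite.
The following elementary statement covers such heads.

\begin{proposition}[Lipschitz decoded heads]
\label{prop:lipschitz}
For insertion and occlusion, the maximum of $|f_A(x)-f_\varphi(x)|$ at $v=C(x)$ over all $L$-Lipschitz heads is $L\bigl(s+\sum_ir_i-r_*\bigr)$.
\end{proposition}

The proof is in Appendix~\ref{app:lipschitz}.
Since the discrepancy is linear in $\gamma$, this bound can be added to \eqref{eq:upper} when a head is the sum of a Lipschitz part and a part in $\G(K,M)$.

\subsection{Tightness}

Recall that $\GAP_{K,M}(v)$ is the supremum of $|f_A(x)-f_\varphi(x)|$ over $\gamma\in\G(K,M)$ when $C(x)=v$.
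It is the same for insertion and occlusion (Appendix~\ref{app:prelim}).

\begin{theorem}[The entropy term is necessary]
\label{thm:lower}
For every $v\in\W$ and all $0\leq K\leq M\leq\infty$ with $K$ finite,
\[
    \GAP_{K,M}(v)\geq\max\bigl\{K\lambda(v),\;T_{K,M}(v)-2K\lambda(v)\bigr\}\geq\tfrac17\Psi_{K,M}(v).
\]
The head $\gamma(z)=K\|z\|^2\log\|z\|$, with $\gamma(0)=0$, belongs to $\G(K,\infty)$ and satisfies $f_A(x)-f_\varphi(x)=T_{K,\infty}(C(x))$ for insertion at every input.
\end{theorem}

The proof is in Appendix~\ref{app:lower}.

Theorems~\ref{thm:interaction} and~\ref{thm:lower} together give \eqref{eq:main}.
With equal magnitudes, they show that the coefficient $\frac12$ of $\log k$ cannot be reduced.
The last statement gives more: for \emph{every} distribution of $C$, the supremum of $\ADD$ for insertion over $\G(K,\infty)$ lies between $\|T_{K,\infty}(C)\|_{L^2(p)}$ and that quantity plus $4K\|\lambda(C)\|_{L^2(p)}$.

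The same head explains why one cannot simply subtract an additive function $\sum_i\gamma_i(v_i)$ and apply \eqref{eq:old} with $M=O(K)$.
Subtraction leaves the discrepancy unchanged, so by Theorem~\ref{thm:curvature} the gradient of any remainder has Lipschitz constant at least $\frac K2\log k$.

\section{Related Work}

\paragraph{Completeness of Attributions}
The closest work is \citet{kur2026}, from which we take the setting, the error decomposition, and the question.
For affine heads and exact decompositions, completeness was established by \citet{vielhaben2023}.
Integrated gradients are complete by construction~\citep{sundararajan2017}, and \citet{feng2026} study the discrepancy caused by their numerical quadrature.
\citet{fanale2026} analyzes the conservation error of a rule that combines coalitions with gradients.
Those works concern other rules than insertion and occlusion.

\paragraph{Additive Approximation}
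The insertion model $f_\varphi$ is the first-order anchored approximation of $\gamma$~\citep{kuo2010}.
The truncation estimates of \citet{griebel2016} and \citet{rieger2024} use norms that involve mixed derivatives of higher order, and \citet{hegland2000} bound the mean square error of additive approximations.
Our estimate is pointwise and uses only a spectral bound on second-order interactions.
Off-diagonal Hessian entries are an established measure of interaction in representation learning~\citep{peebles2020,lachapelle2023}.
Our random baseline is a continuous variant of the random coalitions behind the multilinear extension of \citet{owen1972}.
The use of $t\log t$ to build maps that are nearly additive but far from all additive maps goes back to \citet{ribe1979} and \citet{kalton1979}, and the head in Theorem~\ref{thm:lower} is an analogue of their examples.

\paragraph{Optimal Transport}
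The worst case in Theorem~\ref{thm:curvature}(a) is $kM$ times the second Zolotarev distance between $\frac1k(\delta_v+(k-1)\delta_0)$ and $\frac1k\sum_i\delta_{P_iv}$.
\citet{bolbotowski2024} and \citet{bolbotowski2025} develop a duality theory for this distance.
Certifying a quadratic optimizer through functions that are convex along one subspace and concave along its complement is the convex--concave order of \citet{ciosmak2025}.
We supply the explicit subspace and weights for this pair of measures and verify them directly.
Likewise, Proposition~\ref{prop:lipschitz} evaluates a Wasserstein-1 distance.

\section{Conclusion}

The worst-case additivity error of insertion and occlusion is governed by the interactions between concepts and by the entropy of their magnitudes.
We determined it within a factor of seven for all parameters, with the correct leading coefficient, and exactly when only a curvature bound is available.

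The exact remainder for $K<M$, which lies between $-2K\lambda$ and $4K\lambda$, remains open.
Apart from the last statement of Theorem~\ref{thm:lower}, our extremal heads depend on $v$, so particular input distributions may admit better mean square bounds.
We leave the reconstruction term of \eqref{eq:old} unchanged, and we have not measured $K$ on trained networks.

\subsection*{AI Use Statement}
The results and text of this paper were produced by an AI system. The proofs have not been formally verified.

\subsection*{Reproducibility Statement}
The paper contains no experiments. Appendix~\ref{app:proofs} proves all theorems and the proposition.

\appendix
\section{Proofs for Section~\ref{sec:guarantees}}
\label{app:proofs}

\subsection{Preliminaries}
\label{app:prelim}

Fix $v=C(x)$ and label the concepts so that $r_1=r_*$.
The discrepancy $f_A(x)-f_\varphi(x)$ of insertion is
\[
    \Delta_\gamma(v)=\gamma(v)-\gamma(0)-\sum_{i=1}^k\bigl(\gamma(P_iv)-\gamma(0)\bigr).
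\]
It is linear in $\gamma$ and vanishes for additive heads.
If at most one concept is active, then $\Delta_\gamma(v)$, $\lambda(v)$, $s$, and $T_{K,M}(v)$ all vanish.
We omit this trivial case below.

For the rule given by a fixed coalition $S$, separating the indices in $S$ from those in $S^c$ gives
\begin{equation}
\label{eq:coalition}
    f_A(x)-f_\varphi(x)=-\Delta_{\gamma(v_S-\,\cdot\,)}(v_S)+\Delta_{\gamma(v_S+\,\cdot\,)}(v_{S^c}).
\end{equation}
In particular, the discrepancy of occlusion is $-\Delta_{\gamma(v-\,\cdot\,)}(v)$.
Both $\G(K,M)$ and the class of $L$-Lipschitz heads are invariant under translation and negation of the argument.
Insertion and occlusion therefore have the same worst case over either class.

\begin{lemma}
\label{lem:spread}
The inequalities \eqref{eq:spread} hold. For every $S\subseteq[k]$,
\[
    \lambda(v_S)+\lambda(v_{S^c})\leq\lambda(v),
    \qquad
    T_{K,M}(v_S)+T_{K,M}(v_{S^c})\leq T_{K,M}(v).
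\]
\end{lemma}

\begin{proof}
The function $\chi(t)=\sum_ir_i^2/(t+r_i^2)$ is strictly decreasing on $(0,\infty)$, and $\chi(\lambda)=1$.
From $\chi(\lambda)\geq R^2/(\lambda+r_1^2)$ we get $\lambda\geq s^2$.
Concavity of $t\mapsto t/(\lambda+t)$ gives $1\leq R^2/(\lambda+R^2/k)$, that is, $\lambda\leq(1-1/k)R^2$, with equality for equal magnitudes.
Next,
\[
    \frac{s^2}{\lambda+s^2}\leq\sum_{i\geq2}\frac{r_i^2}{\lambda+r_i^2}=\frac{\lambda}{\lambda+r_1^2}\leq\frac{s^2}{\lambda}.
\]
The left inequality gives $\lambda\geq r_1s$.
The right one then gives $\lambda^2\leq s^2\lambda+r_1^2s^2\leq(s^2+r_1s)\lambda$.

Put $\lambda'=\lambda(v_S)$ and $t=\lambda'+\lambda(v_{S^c})$, and assume $t>0$.
If $\lambda'>0$, then $(\lambda'+r_i^2)/(t+r_i^2)\geq\lambda'/t$, so $\sum_{i\in S}r_i^2/(t+r_i^2)\geq\lambda'/t$.
The last inequality also holds if $\lambda'=0$.
Adding its counterpart for $S^c$ gives $\chi(t)\geq1$, hence $t\leq\lambda(v)$.
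The claim for $T_{K,M}$ holds term by term because $\|v_S\|,\|v_{S^c}\|\leq R$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:curvature}}
\label{app:curvature}

\begin{proof}[Proof of (a)]
Write $y_i=P_iv$ and $q_i=r_i^2/(\lambda+r_i^2)$, so that $\sum_iq_i=1$ and $(1-q_i)r_i^2=\lambda q_i$.
The nonzero vector $w=\sum_i(1-q_i)y_i$ satisfies
\[
    \langle w,y_i\rangle=\lambda q_i,\qquad
    \langle w,v\rangle=\lambda,\qquad
    \|w\|^2=\lambda\Bigl(1-\sum_iq_i^2\Bigr).
\]
Let $\Pi$ be the orthogonal projection onto the line spanned by $w$.
Put $a=\Pi v$ and $y_i^\perp=y_i-\Pi y_i$.
Then
\begin{equation}
\label{eq:barycenters}
    y_i=q_ia+y_i^\perp,\qquad
    \sum_i(1-q_i)y_i^\perp=w-\Pi w=0,\qquad
    a+\sum_iq_iy_i^\perp=a+\sum_iy_i^\perp=v.
\end{equation}
The quadratic head $\gamma_*(z)=M\|\Pi z\|^2-\frac M2\|z\|^2$ has Hessian $M(2\Pi-I)$, of norm $M$.
Since $\|z\|^2$ is additive and $\|a\|^2=\lambda^2/\|w\|^2$,
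\[
    \Delta_{\gamma_*}(v)=M\|a\|^2\Bigl(1-\sum_iq_i^2\Bigr)=M\lambda.
\]
Now let $\nabla\gamma$ be $M$-Lipschitz and put $\psi=\gamma_*-\gamma$.
This function is convex on every line parallel to $w$ and concave on every affine hyperplane orthogonal to $w$.
Using convexity, and then concavity together with \eqref{eq:barycenters}, we get
\[
    \sum_i\psi(y_i)
    \leq\sum_iq_i\psi(a+y_i^\perp)+\sum_i(1-q_i)\psi(y_i^\perp)
    \leq\psi(v)+(k-1)\psi(0).
\]
Thus $\Delta_\psi(v)\geq0$, which means $\Delta_\gamma(v)\leq M\lambda$.
Applying this to $-\gamma$ finishes the proof.
\end{proof}

\begin{proof}[Proof of (b)]
We treat insertion using only the segments $[0,v]$ and $[0,P_iv]$.
Occlusion then follows by applying the result to $\gamma(v-\cdot)$.
For $t\in[0,1]$, put $d_i=\nabla\gamma(tv)-\nabla\gamma(tP_iv)$ and $Q(t)=\sum_i\langle d_i,P_iv\rangle$.
Then $\Delta_\gamma(v)=\int_0^1Q(t)\,dt$.

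Let $\bar d=\frac1k\sum_id_i$, $\alpha=\sqrt k\,\|\bar d\|$, and $\beta=(\sum_i\|d_i-\bar d\|^2)^{1/2}$.
The Lipschitz condition gives $\|d_i\|^2\leq M^2t^2(R^2-r_i^2)$ and $\|d_i-d_j\|^2\leq M^2t^2(r_i^2+r_j^2)$.
Hence
\[
    \alpha^2+\beta^2=\sum_i\|d_i\|^2\leq(k-1)M^2t^2R^2,
    \qquad
    \beta^2=\frac1k\sum_{i<j}\|d_i-d_j\|^2\leq\frac{k-1}{k}M^2t^2R^2.
\]
Adding these inequalities with weights $\frac1{k-1}$ and $\frac{k-2}{k-1}$ yields $\frac{\alpha^2}{k-1}+\beta^2\leq2(1-\frac1k)M^2t^2R^2$.
Also, $Q(t)=\langle\bar d,v\rangle+\sum_i\langle d_i-\bar d,P_iv-v/k\rangle$ and $\sum_i\|P_iv-v/k\|^2=(1-\frac1k)R^2$.
The Cauchy--Schwarz inequality now gives
\[
    |Q(t)|\leq R\sqrt{1-\tfrac1k}\,\Bigl(\frac{\alpha}{\sqrt{k-1}}+\beta\Bigr)
    \leq R\sqrt{2\bigl(1-\tfrac1k\bigr)}\,\sqrt{\frac{\alpha^2}{k-1}+\beta^2}
    \leq2\bigl(1-\tfrac1k\bigr)MtR^2.
\]
For the other bound, write
\[
    Q(t)=\langle d_1,P_1v\rangle+\langle\nabla\gamma(tv)-\nabla\gamma(0),v-P_1v\rangle
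    +\sum_{i\geq2}\langle\nabla\gamma(0)-\nabla\gamma(tP_iv),P_iv\rangle.
\]
By $R\leq r_1+s$ and \eqref{eq:spread}, we have $|Q(t)|\leq Mt(r_1s+Rs+s^2)\leq4Mt\lambda$.
Integrating the two estimates over $t$ proves (b).
\end{proof}

\subsection{The Entropy Estimate}
\label{app:entropy}

We begin with an inequality for off-diagonal bilinear forms.
The vector $y_{-i}$ is $y$ with its $i$-th entry deleted.

\begin{lemma}
\label{lem:matrix}
Let $N$ be a symmetric matrix with $\|N\|\leq K$, let $a,c$ be vectors with nonnegative entries, and put $y=a+c$. Then
\[
    \Bigl|\sum_{i\neq j}N_{ij}a_ic_j\Bigr|\leq\frac K2\sum_i\min\bigl\{y_i^2,\;2y_i\|y_{-i}\|\bigr\}.
\]
\end{lemma}

\begin{proof}
Since $|N_{ii}|\leq K$, the left side is at most $K(\|a\|\|c\|+\langle a,c\rangle)\leq\frac K2\|y\|^2$.
This is the claim unless $y_m>2\|y_{-m}\|$ for some $m$, and there is at most one such $m$.
In that case, the terms with $i=m$ or $j=m$ contribute at most $K(a_m\|c_{-m}\|+c_m\|a_{-m}\|)\leq Ky_m\|y_{-m}\|$.
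By the first estimate, applied to a principal submatrix, the other terms contribute at most $\frac K2\|y_{-m}\|^2$.
The sum of these two bounds is the right side.
\end{proof}

\begin{lemma}
\label{lem:entropy}
If $\gamma$ has interaction curvature at most $K$, then
\[
    |\Delta_\gamma(v)|\leq K\sum_ir_i^2\log\frac{R}{r_i}+c_0KR^2,
    \qquad c_0=2+\tfrac12\log5<2.81.
\]
\end{lemma}

\begin{proof}
Convolving $\gamma$ and $B$ with a smooth, compactly supported probability density preserves \eqref{eq:interaction} and the bound on $B$.
The mollified heads converge pointwise to $\gamma$, so we may assume that $\gamma$ and $B$ are smooth.
We may also discard inactive concepts.

For $t\in[0,1]^k$, define $z(t)=\sum_it_iP_iv$, $F(t)=\gamma(z(t))$, and $N_{ij}(t)=\langle P_iv,B(z(t))P_jv\rangle/(r_ir_j)$.
The vectors $P_iv/r_i$ are orthonormal, so $\|N(t)\|\leq K$.
By \eqref{eq:interaction}, $\partial_i\partial_jF=r_ir_jN_{ij}$ for $i\neq j$.

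\emph{Step 1: a random baseline.}
Let $t^{i\to1}$ be $t$ with its $i$-th entry replaced by $1$, and put
\[
    G(t)=F(t)+\sum_i\bigl(F(t^{i\to1})-F(t)\bigr).
\]
Then $G(1,\ldots,1)-G(0)=\Delta_\gamma(v)$, and
$\partial_jG(t)=\sum_{i\neq j}\bigl(\partial_jF(t^{i\to1})-\partial_jF(t)\bigr)$ for each $j$.
Let $\xi_1,\ldots,\xi_k$ be independent exponential variables of mean one.
For $\tau>0$, set
\[
    U_i=\frac{\tau}{\tau+\xi_i},\qquad \Phi(\tau)=\E\,G(U).
\]
Bounded convergence gives $\Phi(\infty)-\Phi(0+)=\Delta_\gamma(v)$.
Since $0\leq\partial_\tau U_j=\xi_j/(\tau+\xi_j)^2\leq1/\tau$, we can differentiate under the expectation:
\[
    \Phi'(\tau)=\sum_{i\neq j}\E\Bigl[\frac{\xi_j}{(\tau+\xi_j)^2}\bigl(\partial_jF(U^{i\to1})-\partial_jF(U)\bigr)\Bigr].
\]
For a bounded $C^1$ function $\psi$ on $[0,\infty)$ with bounded derivative, integration by parts gives
\begin{equation}
\label{eq:parts}
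    \psi(0)-\E\,\psi(\xi_i)=-\E\,\psi'(\xi_i).
\end{equation}
The value $\xi_i=0$ corresponds to $U_i=1$.
Applying \eqref{eq:parts} to $\partial_jF(U)$ as a function of $\xi_i$, with the other variables fixed, we obtain the identity
\begin{equation}
\label{eq:derivative}
    \Phi'(\tau)=\E\sum_{i\neq j}N_{ij}(U)\,a_ic_j,
    \qquad
    a_i=\frac{r_i\tau}{(\tau+\xi_i)^2},\quad
    c_j=\frac{r_j\xi_j}{(\tau+\xi_j)^2}.
\end{equation}

\emph{Step 2: separating the concepts.}
We have $y_i=a_i+c_i=r_i/(\tau+\xi_i)$.
By \eqref{eq:parts} with $\psi(\xi)=1/(\tau+\xi)$ and Jensen's inequality,
\begin{equation}
\label{eq:moment}
    \E\frac1{(\tau+\xi_i)^2}=\frac1\tau-\E\frac1{\tau+\xi_i}\leq\frac1\tau-\frac1{\tau+1}.
\end{equation}
In particular, $\E\|y_{-i}\|\leq R/\sqrt\tau$.
Apply Lemma~\ref{lem:matrix} inside \eqref{eq:derivative}.
The $i$-th minimum is concave and nondecreasing in $\|y_{-i}\|$, which is independent of $y_i$.
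By Jensen's inequality, we may replace $\|y_{-i}\|$ by $R/\sqrt\tau$.
With $\tau_i=r_i^2/(4R^2)$, this gives
\[
    |\Phi'(\tau)|\leq\frac K2\sum_ir_i^2I_i(\tau),
    \qquad
    I_i(\tau)=\E\min\Bigl\{\frac1{(\tau+\xi_i)^2},\;\frac1{(\tau+\xi_i)\sqrt{\tau\tau_i}}\Bigr\}.
\]

\emph{Step 3: integration.}
By \eqref{eq:moment},
\[
    \int_{\tau_i}^\infty I_i(\tau)\,d\tau\leq\log\Bigl(1+\frac1{\tau_i}\Bigr)\leq\log\frac{5R^2}{r_i^2}.
\]
For $\tau<\tau_i$, put $\rho=\sqrt{\tau\tau_i}>\tau$.
The density of $\tau+\xi_i$ is at most one and is supported on $[\tau,\infty)$, so
\[
    I_i(\tau)\leq\int_\tau^\rho\frac{du}{\rho u}+\int_\rho^\infty\frac{du}{u^2}=\frac{1+\log(\rho/\tau)}{\rho}.
\]
The substitution $\tau=\tau_iu^2$ gives $\int_0^{\tau_i}I_i(\tau)\,d\tau\leq2\int_0^1(1-\log u)\,du=4$.
Altogether,
\[
    |\Delta_\gamma(v)|\leq\int_0^\infty|\Phi'(\tau)|\,d\tau
    \leq\frac K2\sum_ir_i^2\Bigl(4+\log5+2\log\frac R{r_i}\Bigr).
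    \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:interaction}}
\label{app:interaction}

\begin{proof}
We first prove all the bounds for insertion.
Theorem~\ref{thm:curvature}(a) gives the bound $M\lambda(v)$.
The entropy of a distribution on $k$ points is at most $\log k$, so $\sum_ir_i^2\log(R/r_i)\leq\frac12R^2\log k$.
Lemma~\ref{lem:entropy} therefore gives the bound $K(\frac12\log k+3)R^2$.

For the remaining bound, split off the largest concept.
With $v'=v-P_1v$, we have $\|v'\|=s$ and
\[
    \Delta_\gamma(v)=\bigl[\gamma(v)-\gamma(P_1v)-\gamma(v')+\gamma(0)\bigr]+\Delta_\gamma(v').
\]
For smooth $\gamma$ and $B$, the bracket equals $\int_0^1\!\int_0^1\langle P_1v,B(tP_1v+uv')v'\rangle\,dt\,du$.
Its absolute value is at most $Kr_1s$, and mollification extends this estimate to every $\gamma\in\G(K,M)$.

Let $J$ be the set of active indices $i\geq2$ with $K\log(R/r_i)>M$.
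It is empty if $M=\infty$.
Merge the concepts in $J$ into one, and let $\Delta^J$ denote the insertion discrepancy for this coarser partition.
By the definition of $\Delta$,
\[
    \Delta_\gamma(v')=\Delta^J_\gamma(v')+\Delta_\gamma(v_J).
\]
If $J$ is empty, all terms involving $v_J$ are absent.
Otherwise, Theorem~\ref{thm:curvature}(a) and \eqref{eq:spread} give $|\Delta_\gamma(v_J)|\leq M\sum_{i\in J}r_i^2$.
Merging concepts only removes conditions from \eqref{eq:interaction}, so Lemma~\ref{lem:entropy} applies to the coarser partition:
\[
    |\Delta^J_\gamma(v')|\leq K\sum_{i\geq2,\;i\notin J}r_i^2\log\frac s{r_i}+K\|v_J\|^2\log\frac s{\|v_J\|}+c_0Ks^2.
\]
We have $t^2\log(s/t)\leq s^2/(2e)$ for all $t>0$, and $c_0+1/(2e)<3$.
Using $s\leq R$, the definition of $J$, and \eqref{eq:spread}, we conclude that
\[
    |\Delta_\gamma(v)|\leq T_{K,M}(v)+K(r_1s+3s^2)\leq T_{K,M}(v)+4K\lambda(v).
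\]

For a fixed coalition $S$, apply each of the three bounds to both terms of \eqref{eq:coalition}.
By Lemma~\ref{lem:spread} and $\|v_S\|^2+\|v_{S^c}\|^2=R^2$, the bounds at $v_S$ and $v_{S^c}$ add up to at most the corresponding bound at $v$.
Averaging over $S\sim\omega$ completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lipschitz}}
\label{app:lipschitz}

\begin{proof}
The upper bound follows from $\Delta_\gamma(v)=\gamma(v)-\gamma(P_1v)-\sum_{i\geq2}(\gamma(P_iv)-\gamma(0))$.
For equality, take the $L$-Lipschitz head
\[
    \gamma(z)=L\max\bigl\{-\|z\|,\;s-r_1-\|z-v\|\bigr\}.
\]
It satisfies $\gamma(0)=0$ and $\gamma(v)=L(s-r_1)$.
Since $\|v-P_iv\|\geq s$ and $r_i\leq r_1$, it also satisfies $\gamma(P_iv)=-Lr_i$ for all $i$.
Hence $\Delta_\gamma(v)=L(s-r_1+\sum_ir_i)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\begin{proof}
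We may assume $K>0$.
The quadratic head of Theorem~\ref{thm:curvature}(a) with constant $K$ belongs to $\G(K,M)$, so $\GAP_{K,M}(v)\geq K\lambda(v)$.
For $z\neq0$, write $\Pi_z=zz^\top/\|z\|^2$, and note that $\|2\Pi_z-I\|=1$.

\emph{The case $M=\infty$.}
The head $\gamma(z)=K\|z\|^2\log\|z\|$ is $C^1$, and away from zero
\[
    \nabla^2\gamma(z)=2K(1+\log\|z\|)I+K(2\Pi_z-I).
\]
This matrix is locally integrable, and $\nabla\gamma$ is smooth on every line that avoids zero, so it is also the distributional Hessian.
Hence \eqref{eq:interaction} holds with $B(z)=K(2\Pi_z-I)$.
For every $v$,
\[
    \Delta_\gamma(v)=KR^2\log R-K\sum_ir_i^2\log r_i=T_{K,\infty}(v).
\]

\emph{The case $M<\infty$.}
Put $\ell=M/K-1\geq0$ and define
\[
    \theta(t)=-M+2K\min\bigl\{\ell,\;(\ell+\log(t/R))_+\bigr\},
    \qquad
    \gamma(z)=\int_0^{\|z\|}t\,\theta(t)\,dt.
\]
The function $\theta$ is Lipschitz, is constant near zero, takes values in $[-M,M-2K]$, and satisfies $t\theta'(t)\in\{0,2K\}$ almost everywhere.
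The gradient $\nabla\gamma(z)=\theta(\|z\|)z$ is locally Lipschitz, and with $t=\|z\|$,
\[
    \nabla^2\gamma(z)=\theta(t)I+t\theta'(t)\Pi_z
    \qquad\text{almost everywhere}.
\]
All eigenvalues lie in $[-M,M]$, and \eqref{eq:interaction} holds with $B(z)=\frac12t\theta'(t)(2\Pi_z-I)$.
Thus $\gamma\in\G(K,M)$.

A change of variables gives $\gamma(z)=\|z\|^2\int_0^\infty e^{-2u}\theta(\|z\|e^{-u})\,du$.
Put $\ell_i=\log(R/r_i)$ for active $i$.
Since $R^2=\sum_ir_i^2$, we get $\Delta_\gamma(v)=\sum_ir_i^2\delta_i$, where
\[
    \delta_i=\int_0^\infty e^{-2u}\bigl(\theta(Re^{-u})-\theta(r_ie^{-u})\bigr)\,du
    =2K\int_0^\infty e^{-2u}\min\{\ell_i,(\ell-u)_+\}\,du\geq0.
\]
The inequality $\min\{\ell_i,(\ell-u)_+\}\geq\min\{\ell_i,\ell\}-u$ yields
\[
    \delta_i\geq K\min\{\ell_i,\ell\}-\tfrac12K\geq\min\{K\ell_i,M\}-\tfrac32K.
\]
We use this for $i\geq2$, and we use $\delta_1\geq0$.
The first term of $T_{K,M}(v)$ is at most $Kr_1^2\ell_1=\frac K2r_1^2\log(1+s^2/r_1^2)\leq\frac K2s^2$.
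Therefore
\[
    \Delta_\gamma(v)\geq T_{K,M}(v)-\tfrac12Ks^2-\tfrac32Ks^2\geq T_{K,M}(v)-2K\lambda(v).
\]

In both cases, $\Psi_{K,M}\leq(T_{K,M}-2K\lambda)+6K\lambda\leq7\max\{K\lambda,\,T_{K,M}-2K\lambda\}$, which is the remaining inequality.
\end{proof}

\end{document}
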